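\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\biboptions{authoryear}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}

\begin{document}
\begin{frontmatter}
\title{Positive association in extended RC association models:\\ a sharp classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Extended row-column (RC) association models measure interactions in a two-way table through a pair of logit types and a divergence scale. For tables with positive cells, we determine all the implications between the conditions that such interactions are non negative, for any two of the 16 pairs of logit types and any two Cressie--Read scales. Every implication that fails has a counterexample with at most four rows and four columns. In particular, non negative local interactions with power parameter $\lambda$ force the joint survival function to be totally positive of order two (TP2) if and only if $\lambda\le0$. Within the local RC(1) model with ordered scores the answer changes: the table itself is always TP2 if and only if $0\le\lambda\le1$. For a general divergence whose generator $\phi$ has a continuous positive second derivative, the classical hierarchy of odds ratios carries over to the new scale exactly when $1/\phi''$ is convex. Non negativity of the local interactions survives the merging of adjacent categories exactly when $1/\phi''$ is affine.
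\end{abstract}
\end{frontmatter}

\section{Introduction}
In the RC association model of \citet{Goodman79,Goodman81}, ordered scores make all the local log-odds ratios (LORs) non negative, so that the table is TP2. This is the strongest of the 16 notions of positive association that \citet{Douglas90} obtained by choosing a logit type for the rows and one for the columns, among local (L), continuation (C), reverse continuation (R) and global (G). RC models for all these types were developed by \citet{Bart02}. A parallel line of work kept local logits and replaced the logarithm by another scale \citep{Gilula88,Rom92,Kateri94}; there, ordered scores were shown to imply stochastic ordering of the conditional distributions.

The two extensions were combined by \citet{Espe17} for some pairs of logit types and by \citet{FK} for all of them. The latter authors asked which LORs must be non negative when the scaled interactions are. They proved that, on every scale, a pair containing G implies itself, LL implies LG and GL, LC implies LG, and CC implies GG. They also gave tables to show that LL, LC and CC need not imply the LORs of the same type, on the scales of \citet{CR84} with $\lambda=7$, $5$ and $16$ respectively. Examples in the opposite direction are due to \citet{Espe17}. These results leave open whether stronger implications hold, and what happens at the moderate values of $\lambda$ used in applications.

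This paper finds how far such implications go. Theorem \ref{th:power} decides, for any two pairs of logit types and any two power scales, whether non negativity of the first set of interactions implies that of the second. The conclusion of \citet{FK} for LL turns out to be improvable for every $\lambda$: one gains the LORs of types CC and RR when $\lambda<0$, and those of types CR and RC when $\lambda>0$. Our counterexamples show that, for $\lambda\neq0$, no further type can be gained.

The range $0<\lambda<1$, which contains the value $2/3$ recommended by Cressie and Read, is exceptional in two ways. First, it is the only range in which scaled interactions of type LL fail to control those of type LC on their own scale. Theorem \ref{th:general} explains this by a convexity criterion valid for general smooth divergences. Second, apart from the classical cases $\lambda=0$ and $\lambda=1$, it is the only range in which the local RC(1) model with ordered scores is always TP2 (Theorem \ref{th:rank}). Thus the rank one counterexample of \citet{FK} at $\lambda=7$ has an analogue for every $\lambda\notin[0,1]$ and for no other value.

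Section 2 fixes the notation and collects the implications that do not depend on the scale. General scales are treated in Section 3, power scales in Section 4 and RC(1) models in Section 5. Two numerical examples are given in the Appendix.

\section{Preliminaries}
\subsection{Scaled interactions}
A \emph{table} is the joint distribution $(\pi_{ij})$ of two ordinal variables $X_1,X_2$ with finitely many categories, at least two each. We assume throughout that all $\pi_{ij}>0$. For non empty sets $A$ of rows and $B$ of columns, put
$$
\varrho(A,B)=\frac{P(X_1\in A,\,X_2\in B)}{P(X_1\in A)P(X_2\in B)} .
$$
This is the mean over $A\times B$ of the \emph{ratios} $\varrho_{ij}=\pi_{ij}/(\pi_{i+}\pi_{+j})$, with weights $\pi_{i+}\pi_{+j}$. Every row and column of $(\varrho_{ij})$ has weighted mean 1. Conversely, positive row and column weights, together with a positive matrix having this property, define a table.

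A logit type attaches two sets of categories $(E_0,E_1)$ to each cut point $i$:
$$
L:(i,\,i+1),\qquad C:(i,\,>i),\qquad R:(\le i,\,i+1),\qquad G:(\le i,\,>i).
$$
A \emph{scale} is a function $F$ on $(0,\infty)$ with a continuous positive derivative; for a $\phi$-divergence, $F=\phi'$. For a pair of types $l=l_1l_2$, the interactions of \citet{FK} are
$$
\gamma_{ij}(F;l)=\sum_{u,v\in\{0,1\}}(-1)^{u+v}F\big[\varrho(E_u(i,l_1),E_v(j,l_2))\big].
$$
Let $\cP_F(l)$ be the class of tables, of any size, whose $\gamma_{ij}(F;l)$ are all non negative. The Cressie--Read scales are $F_\lambda(x)=x^\lambda/\lambda$ for $\lambda\ne0$ and $F_0=\log$; for these we write $\cP_\lambda(l)$. The interactions with $\lambda=0$ are the LORs. In particular, $\cP_0(LL)$, $\cP_0(CC)$ and $\cP_0(RR)$ consist of the tables whose probability function, survival function and distribution function, respectively, is TP2.

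Order the types by $L\succeq C\succeq G$ and $L\succeq R\succeq G$, and order pairs coordinatewise. Two symmetries will be used. \emph{Transposition} exchanges $l_1$ and $l_2$. \emph{Reversal} of the categories of both variables exchanges C and R. Reversing only one variable changes the sign of the interactions, so the pairs CC and RC need separate treatments.

\subsection{Implications common to all scales}
Parts (a) and (b) of the next lemma use the sign change argument of \citet{Rom92} and \citet[Section 4.2]{FK}. The lemma also holds with rows and columns exchanged.

\begin{lemma}\label{le:basic}
Let $F$ be a scale and let $l_1,l_2$ be logit types.
\begin{itemize}
\item[(a)] A table is in $\cP_F(l_1G)$ if and only if $\varrho(E_1(i,l_1),>j)\ge\varrho(E_0(i,l_1),>j)$ for all $i,j$. Hence this class does not depend on $F$.
\item[(b)] $\cP_F(l_1l_2)\subseteq\cP_F(l_1G)$.
\item[(c)] A table in $\cP_F(l_1L)$ is also in $\cP_F(l_1C)$ and $\cP_F(l_1R)$, provided that it has at most three columns or that $1/F'$ is convex.
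\end{itemize}
\end{lemma}
{\sc Proof}. By reversal we may ignore the column type R. Fix $i$ and put $x(B)=\varrho(E_0(i,l_1),B)$, $y(B)=\varrho(E_1(i,l_1),B)$ and $\delta(B)=F(y(B))-F(x(B))$. Then $\delta(B)$ has the sign of $y(B)-x(B)$. As $y-x$ has weighted mean zero, $\delta(\le j)$ and $\delta(>j)$ have opposite signs or both vanish. This proves (a).

If $l_2=L$, then $\delta(j)$ is non decreasing. So $y-x$ changes sign at most once, from negative to positive, and its upper tail means are non negative. If $l_2=C$, suppose inductively that $\delta(\ge j)\ge0$, which holds for $j=1$. If $\delta(>j)<0$, then $\delta(j)\le\delta(>j)<0$, and averaging gives $\delta(\ge j)<0$, a contradiction. This proves (b).

With at most three columns, each cut of type C is a cut of type G or L, so (c) follows from (b). Now let $V=1/F'$ be convex and put $t=\delta(j)$. We need $\delta(>j)\ge t$, which follows from (b) if $t\le0$. If $t>0$, define
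$$
z_k(s)=F^{-1}(F(x(k))+s),\qquad k>j,\quad 0\le s\le t .
$$
Since $\delta(k)\ge t$, these are well defined and $z_k(t)\le y(k)$. Also $z_k'=V(z_k)$, so by Jensen's inequality their weighted mean $\bar z$ satisfies $\bar z'\ge V(\bar z)$, that is, $(F\circ\bar z)'\ge1$. Hence $\delta(>j)\ge F(\bar z(t))-F(\bar z(0))\ge t$. $\Box$

For $F=\log$ we have $V(x)=x$, and the lemma gives the classical hierarchy: $\cP_0(l)\subseteq\cP_0(m)$ whenever $l\succeq m$.

\begin{proposition}\label{pr:G}
Let $F,H$ be scales. The condition $l\succeq m$ is necessary for $\cP_F(l)\subseteq\cP_H(m)$. It is sufficient when $m$ contains G.
\end{proposition}
{\sc Proof}. If $m=m_1G$ and $l\succeq m$, then
$$
\cP_F(l)\subseteq\cP_0(l_1G)\subseteq\cP_0(m_1G)=\cP_H(m).
$$
For necessity, take the $3\times2$ table with equal row totals and $P(X_2=2\mid X_1=i)=1/2,\,1/4,\,3/4$. With two columns all column types coincide with G. By Lemma \ref{le:basic}(a), on every scale its interactions are all non negative for the row types C and G, but not for L or R. The reversed table does the same with C and R exchanged. These two tables cover all cases in which $l_1\not\succeq m_1$. The remaining cases follow by transposition. $\Box$

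\begin{remark}
The table just used has non negative CC interactions, but its rows are not stochastically ordered. So Lemma 2 in the preprint of \citet{FK} does not hold as printed. The implication from CC to GG that they deduce from it is correct, by Proposition \ref{pr:G}.
\end{remark}

\section{General divergence scales}
Our counterexamples start from a small block of ratios with zero local interactions, which is then completed to a table. With $V=1/F'$, write
\begin{equation}\label{eq:T}
T_t(z)=F^{-1}(F(z)+t)=z+tV(z)+o(t),\qquad t\to0 .
\end{equation}

\begin{lemma}\label{le:edge}
Let $F$ be a scale, $s\ge2$ and $z_0>0$. There is an open interval $N\ni z_0$ with the following property. For all $z_1,\dots,z_s\in N$, all positive weights $q_1,\dots,q_s$ with sum 1 and all small $t>0$, there is a $4\times(s+1)$ table in $\cP_F(LL)$ whose last $s$ columns have totals proportional to $q_k$, ratios $z_k$ in row 2 and ratios $T_t(z_k)$ in row 3.
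\end{lemma}
{\sc Proof}. Choose $0<u<\min(1,z_0)$, $w>\max(1,z_0)$ and $\theta\in(0,1)$ with $\theta u+(1-\theta)w=1$. Put $u_k=u-(1-\theta)k\delta$ and $w_k=w+\theta k\delta$, where $\delta>0$ is so small that $u_s>0$. Consider the matrix
$$
\begin{pmatrix}
1&u_1&\cdots&u_s\\
1&z_1&\cdots&z_s\\
1&T_t(z_1)&\cdots&T_t(z_s)\\
1&w_1&\cdots&w_s
\end{pmatrix}.
$$
When $t=0$ and all $z_k=z_0$, its local interactions between rows 1, 2 and between rows 3, 4 are strictly positive. They remain so when $t$ is small and the $z_k$ lie in a small interval $N$ around $z_0$. The local interactions between rows 2, 3 are $t,0,\dots,0$.

Give the rows the weights $(\theta(1-2\varepsilon),\varepsilon,\varepsilon,(1-\theta)(1-2\varepsilon))$ and the columns the weights $(1-\varepsilon,\varepsilon q_1,\dots,\varepsilon q_s)$. At $\varepsilon=0$ all row and column means equal 1. For $\varepsilon>0$, restore these equalities by adjusting the first three entries of column 1 and then all of row 4. The adjustments tend to zero with $\varepsilon$ and do not enter the zero interactions. So a small $\varepsilon$ gives the required table. $\Box$

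\begin{theorem}\label{th:general}
Let $F,H$ be scales.
\begin{itemize}
\item[(i)] If $m\in\{LL,LC,LR,CL,RL\}$ and $\cP_F(l)\subseteq\cP_H(m)$ for some $l$, then $H$ is an affine function of $F$.
\item[(ii)] The following are equivalent: $\cP_F(l)\subseteq\cP_F(m)$ whenever $l\succeq m$; $\cP_F(LL)\subseteq\cP_F(LC)$; $1/F'$ is convex.
\item[(iii)] $\cP_F(LL)$ is closed under merging adjacent rows or columns if and only if $1/F'$ is affine. Up to an increasing affine transformation, these scales are $F(x)=x$ and $F(x)=\log(x+c)$, $c\ge0$.
\end{itemize}
\end{theorem}
{\sc Proof}. (i) By symmetry and Proposition \ref{pr:G}, we may assume that $l,m\in\{LL,LC\}$. The tables of Lemma \ref{le:edge} with $s=2$ have three columns, so they lie in $\cP_F(l)$ by Lemma \ref{le:basic}(c). Put $g=H'/F'$. By (\ref{eq:T}), their interaction between rows 2, 3 at the last column cut is
$$
\gamma_{22}(H;m)=t\,[g(z_2)-g(z_1)]+o(t).
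$$
Hence $g(z_2)\ge g(z_1)$ for all $z_1,z_2\in N$. As $z_0$ is arbitrary, $g$ is locally constant, and therefore constant.

(ii) If $V$ is convex, all the inclusions follow from Lemma \ref{le:basic}. Conversely, assume $\cP_F(LL)\subseteq\cP_F(LC)$ and use Lemma \ref{le:edge} with $s=3$. Let a bar denote the weighted mean over $k=2,3$. Then
\begin{equation}\label{eq:jensen}
\gamma_{22}(F;LC)=F\big(\overline{T_t(z)}\big)-F(\bar z)-t
=t\left[\frac{\overline{V(z)}}{V(\bar z)}-1\right]+o(t).
\end{equation}
Thus $V$ is convex on $N$. Being locally convex, it is convex.

(iii) Merging the last two columns of the same table turns (\ref{eq:jensen}) into a local interaction. Merging the columns of $z_1$ and $z_2$ produces, as a local interaction, the negative of (\ref{eq:jensen}) with means taken over $k=1,2$. So closure forces $V$ to be both convex and concave. A positive affine $V$ on $(0,\infty)$ has non negative coefficients, and integration gives the stated scales.

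Conversely, let $x_j,y_j$ be the ratios in two adjacent rows. On these scales the LL condition says that $y_j-x_j$, or $(y_j+c)/(x_j+c)$, is non decreasing in $j$. Merging two adjacent columns replaces two consecutive terms by a value between them, which preserves monotonicity. Rows are treated in the same way. $\Box$

Among power scales, part (iii) singles out $\lambda=0$ and $\lambda=1$, the scales of the classical association and correlation models.

\section{Power divergence scales}
\subsection{The classification}
Put $\underline\lambda=0$ and $\overline\lambda=1$ if $0<\lambda<1$, and $\underline\lambda=\overline\lambda=\lambda$ otherwise.

\begin{theorem}\label{th:power}
Let $\lambda,\tau$ be real numbers and $l,m$ pairs of logit types. Then $\cP_\lambda(l)\subseteq\cP_\tau(m)$ if and only if $l\succeq m$ and the following condition holds.
\begin{center}
\begin{tabular}{lcc}
\hline
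$m$ & if $l=m$ & if $l\ne m$\\
\hline
any pair containing $G$ & no condition & no condition\\
$LL,\ LC,\ LR,\ CL,\ RL$ & $\tau=\lambda$ & $\tau=\lambda\notin(0,1)$\\
$CC,\ RR$ & $\tau\ge\lambda$ & $\tau\ge\overline\lambda$\\
$CR,\ RC$ & $\tau\le\lambda$ & $\tau\le\underline\lambda$\\
\hline
\end{tabular}
\end{center}
When the inclusion fails, it fails for a table with at most four rows and four columns.
\end{theorem}

The case $\tau=0$ answers the question of \citet{FK} on every power scale.

\begin{corollary}\label{co:LOR}
Let $\lambda\ne0$. Non negative $F_\lambda$-scaled interactions of type $l$ imply non negative LORs of type $m$ if and only if $l\succeq m$ and one of the following holds: $m$ contains G; $m\in\{CC,RR\}$ and $\lambda<0$; $m\in\{CR,RC\}$ and $\lambda>0$.
\end{corollary}

The first line of the table is Proposition \ref{pr:G}. In the second line $l\ne m$ forces $l=LL$. That line therefore follows from Theorem \ref{th:general} and symmetry, because $1/F_\lambda'(x)=x^{1-\lambda}$ is convex exactly when $\lambda\notin(0,1)$. The counterexamples used so far have size at most $4\times4$. By symmetry it remains to treat $m\in\{CC,RC\}$ with $l\in\{m,LC,LL\}$, which we do in the next three subsections.

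\subsection{An averaging inequality for $0<\lambda<1$}
For these values of $\lambda$, Theorem \ref{th:general} shows that LL does not imply LC on any scale. So we cannot pool first the columns and then the rows, and the next lemma pools both at once. It uses three elementary facts about positive numbers:
\begin{align}
a^\lambda+d^\lambda\ge b^\lambda+c^\lambda,\quad b,c\ge a\quad&\Longrightarrow\quad d-b\ge c-a,\label{eq:f1}\\
a^\lambda+d^\lambda\le b^\lambda+c^\lambda,\quad c\le a\le b\quad&\Longrightarrow\quad b-d\ge a-c,\label{eq:f2}\\
a^\lambda+d^\lambda\le b^\lambda+c^\lambda,\quad b,c\le a\quad&\Longrightarrow\quad ad\le bc.\label{eq:f3}
\end{align}
The first two follow from the concavity of $x^\lambda$, and the third from $(a^\lambda-b^\lambda)(a^\lambda-c^\lambda)\ge0$.

Consider a positive array $(d_{hk})$, $0\le h\le r$, $0\le k\le s$, and positive weights $p_1,\dots,p_r$ and $q_1,\dots,q_s$, each with sum 1. With all sums over $h,k\ge1$, write
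\begin{equation}\label{eq:array}
\begin{gathered}
a=d_{00},\qquad b_k=d_{0k},\qquad c_h=d_{h0},\qquad d_h=\sum_kq_kd_{hk},\\
b=\sum_kq_kb_k,\qquad c=\sum_hp_hc_h,\qquad d=\sum_hp_hd_h .
\end{gathered}
\end{equation}
The \emph{tail sums} of the array are, for each $n\ge1$, the sequences $\sum_{k\ge n}q_kd_{hk}$, indexed by $h=0,\dots,r$, and $\sum_{h\ge n}p_hd_{hk}$, indexed by $k=0,\dots,s$.

\begin{lemma}\label{le:avg}
Let $0<\lambda<1$.
\begin{itemize}
\item[(a)] If the tail sums are non decreasing and $a^\lambda+d_{hk}^\lambda\ge b_k^\lambda+c_h^\lambda$ for all $h,k\ge1$, then $a+d\ge b+c$.
\item[(b)] If the tail sums are non increasing and $a^\lambda+d_{hk}^\lambda\le b_k^\lambda+c_h^\lambda$ for all $h,k\ge1$, then $ad\le bc$.
\end{itemize}
\end{lemma}
{\sc Proof}. Put $e_h=a+d_h-b-c_h$ in case (a) and $e_h=bc_h-ad_h$ in case (b). The claim is $\sum_hp_he_h\ge0$. Take a counterexample with $r+s$ minimal. For $1\le n<r$, deleting rows $1,\dots,n$ and renormalizing the weights preserves the assumptions, so $\sum_{h>n}p_he_h\ge0$. Hence $\sum_{h\le n}p_he_h<0$ for $n=1,\dots,r$. In particular $e_1<0$, and summation by parts gives
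\begin{equation}\label{eq:abel}
\sum_hp_h\omega_he_h<0\qquad\text{whenever }\omega_1\ge\dots\ge\omega_r>0 .
\end{equation}
The same holds for the transposed array, which is also a minimal counterexample.

(a) Let $A=\{h:c_h>a\}$ and $B=\{k:b_k>a\}$ have total weights $P$ and $Q$. After transposing if necessary, $P\le Q$. The numbers $\Delta_h=d_h-b$ are non negative and non decreasing, and $e_h=\Delta_h-(c_h-a)$. Since $e_1<0$, we have $1\in A$, so $Q\ge P>0$.

If $h\in A$, then $d_{hk}\ge b_k$ for all $k$, and $d_{hk}-b_k\ge c_h-a$ for $k\in B$ by (\ref{eq:f1}). Thus $\Delta_h\ge Q(c_h-a)$ on $A$, and in particular $\Delta_1>0$. It follows that $e_h/\Delta_h\ge1-1/Q$ on $A$, while $e_h/\Delta_h\ge1$ off $A$. Taking $\omega_h=1/\Delta_h$ in (\ref{eq:abel}) gives $1-P/Q<0$, a contradiction.

(b) By homogeneity let $a=1$, so that $d>bc$. Now let $A=\{h\ge1:c_h\ge1\}$ and $B=\{k\ge1:b_k\ge1\}$, with total weights $P$ and $Q$, and put
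$$
\xi=\frac1b\sum_{k\in B}q_k(b_k-1),\qquad
\zeta=\frac1c\sum_{h\in A}p_h(c_h-1).
$$
Both lie in $[0,1)$. The numbers $\Delta_h=b-d_h$ are non negative and non decreasing, and $e_h=\Delta_h-b(1-c_h)$. So $e_h\ge\Delta_h$ on $A$, and $1\notin A$. By symmetry $1\notin B$.

If $h\notin A$, then (\ref{eq:f2}) and (\ref{eq:f3}) give $b_k-d_{hk}\ge(1-c_h)\min(b_k,1)$. Averaging over $k$ yields $\Delta_h\ge(1-c_h)\,b\,(1-\xi)$. Hence $\Delta_1>0$, and $e_h\ge-\Delta_h\,\xi/(1-\xi)$ off $A$.

Let $x$ and $y$ be the fractions of $d=\sum_{h,k}p_hq_kd_{hk}$ contributed by the rows in $A$ and by the columns in $B$, respectively. The sequence $\omega_h=d_h/\Delta_h$ is positive and non increasing, so (\ref{eq:abel}) gives
$$
x-\frac{\xi}{1-\xi}(1-x)<0,
$$
that is, $x<\xi$. Also $xd\le Pb\le Pd/c$, because $d_h\le b$ and $bc<d$. Together with the transposed bounds, this shows that
$$
x\le\min(\xi,P/c),\qquad y\le\min(\zeta,Q/b).
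$$
Put $\sigma=1-x-y\le1$. Then
$$
0<\sum_{k\notin B}q_kb_k=b\,(1-\xi-Q/b)\le b\sigma,
$$
and likewise $0<\sum_{h\notin A}p_hc_h\le c\sigma$. In particular $\sigma>0$. By the definition of $x,y$ and by (\ref{eq:f3}),
$$
\sigma d\le\sum_{h\notin A,\,k\notin B}p_hq_kd_{hk}
\le\sum_{h\notin A,\,k\notin B}p_hq_kb_kc_h\le\sigma^2bc .
$$
So $d\le bc$, a contradiction. $\Box$

\subsection{Sufficiency of the conditions}
Fix an interaction of type CC or RC. It compares a single row with a pooled set of rows, and a single column with a pooled set of columns. Label the single row 0, and label the pooled rows $1,\dots,r$ moving away from it. Do the same for the columns. Let $d_{hk}$ be the ratios, let $p_h,q_k$ be the normalized marginal probabilities, and use the notation (\ref{eq:array}). On a scale $F$ the interaction equals
$$
F(a)+F(d)-F(b)-F(c)
$$
for CC, and the negative of this for RC. Suppose that the table lies in $\cP_\lambda(l)$ with $l\succeq m$. By Proposition \ref{pr:G} and Lemma \ref{le:basic}(a),
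\begin{equation}\label{eq:order}
d\ge\max(b,c)\ \text{ if }m=CC,\qquad d\le\min(b,c)\ \text{ if }m=RC .
\end{equation}

\emph{The case $l=m$.} Let $m=CC$ and $\tau\ge\lambda$. If $a\ge\min(b,c)$, then (\ref{eq:order}) makes the interaction non negative on every scale. Otherwise, the interval $[F_\lambda(b),F_\lambda(d)]$ starts to the right of the start of $[F_\lambda(a),F_\lambda(c)]$ and is at least as long. The map $F_\tau\circ F_\lambda^{-1}$ is increasing and convex, so $F_\tau(d)-F_\tau(b)\ge F_\tau(c)-F_\tau(a)$.

Let $m=RC$ and $\tau\le\lambda$. If $a\le\max(b,c)$, then (\ref{eq:order}) again suffices. Otherwise, $[F_\lambda(d),F_\lambda(b)]$ ends to the left of the end of $[F_\lambda(c),F_\lambda(a)]$ and is at least as long. Now $F_\tau\circ F_\lambda^{-1}$ is increasing and concave, so $F_\tau(b)-F_\tau(d)\ge F_\tau(a)-F_\tau(c)$.

For $l\ne m$ and $\lambda\notin(0,1)$, Theorem \ref{th:general}(ii) reduces the claim to the case just treated. Let $0<\lambda<1$. By the case $l=m$, it is enough to prove the claim for $\tau=1$ when $m=CC$ and for $\tau=0$ when $m=RC$. That is, we need $a+d\ge b+c$ and $ad\le bc$, respectively.

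\emph{The case $l=LC$.} Let $m=CC$. Adding the LC interactions between rows 0 and $h$ gives $a^\lambda+d_h^\lambda\ge b^\lambda+c_h^\lambda$, and membership in $\cP_\lambda(LG)$ gives $d_h\ge b$. If $b\le a$, the claim follows from $d\ge c$. If $b>a$, then $d_h-b\ge c_h-a$, trivially when $c_h\le a$ and by (\ref{eq:f1}) otherwise. Averaging over $h$ gives the claim.

For $m=RC$ we have instead $a^\lambda+d_h^\lambda\le b^\lambda+c_h^\lambda$ and $d_h\le b$. If $b\ge a$, the claim follows from $d\le c$. If $b<a$, then $ad_h\le bc_h$, trivially when $c_h\ge a$ and by (\ref{eq:f3}) otherwise. Again we average over $h$.

\emph{The case $l=LL$.} The table lies in $\cP_\lambda(LG)$ and $\cP_\lambda(GL)$. So the tail sums are non decreasing when $m=CC$, and non increasing when $m=RC$, where the rows are labelled upwards. Adding the local interactions over the rectangle with corners $(0,0)$ and $(h,k)$ gives the other assumption of Lemma \ref{le:avg}(a) or (b). That lemma gives the claim.

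\subsection{Necessity of the conditions}
Let $\lambda$ be arbitrary and define $T_t$ by (\ref{eq:T}) with $F=F_\lambda$. Take positive weights $p_1,\dots,p_r$ with sum 1 and a small $t>0$. We form a block with $r+1$ rows and two columns.
\begin{itemize}
\item For $m=CC$, take $1=z_0\le z_1\le\dots\le z_r$. The rows, from top to bottom, are $2\,(z_h,T_t(z_h))$ for $h=0,\dots,r$.
\item For $m=RC$, take $1=z_0\ge z_1\ge\dots\ge z_r>0$. The rows, from bottom to top, are $\frac12(z_h,T_{-t}(z_h))$ for $h=0,\dots,r$.
\end{itemize}
A common positive factor does not affect the sign of interactions on power scales. So the local $F_\lambda$-interactions of the block vanish. Its $F_\tau$-interaction of type $m$, comparing row 0 with rows $1,\dots,r$ pooled with weights $p_h$, is a fixed positive multiple of
\begin{equation}\label{eq:Lambda}
t(\Lambda-1)+o(t),\qquad
\Lambda=\Big(\sum_{h=1}^rp_hz_h^{1-\lambda}\Big)\Big(\sum_{h=1}^rp_hz_h\Big)^{\tau-1}.
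\end{equation}

We now complete the block to a table in $\cP_\lambda(LL)$. Give its rows the weights $\frac\varepsilon2(1,p_1,\dots,p_r)$ and its columns the weights $\frac\varepsilon2(1,1)$. Add a column on the left and a row, each of weight $1-\varepsilon$. The new row goes at the top for CC and at the bottom for RC. The margins determine the new entries. Next to a block row or column with weighted mean $\bar x$ the entry is $(1-\varepsilon\bar x)/(1-\varepsilon)$, and all the new entries, including the corner, tend to 1 as $\varepsilon\to0$.

The block is non decreasing downwards, so alongside it the new column is non increasing. The local interactions between the two are therefore non negative. For CC the block increases to the right, and the new row above it decreases. For RC the block decreases to the right, and the new row below it increases. These interactions are non negative too. The one remaining local interaction tends to $F_\lambda(2)-F_\lambda(1)>0$ for CC and to $F_\lambda(1)-F_\lambda(1/2)>0$ for RC.

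For small $\varepsilon$ we thus obtain an $(r+2)\times3$ table in $\cP_\lambda(LL)$. By Lemma \ref{le:basic}(c) it lies in $\cP_\lambda(LC)$, and also in $\cP_\lambda(m)$ when $r=1$. By (\ref{eq:Lambda}), it lies outside $\cP_\tau(m)$ if $\Lambda<1$ and $t$ is small. It remains to choose the $z_h$ and $p_h$.
\begin{itemize}
\item If $r=1$, then $\Lambda=z_1^{\tau-\lambda}$. The choice $z_1=2$ excludes $\tau<\lambda$ for CC, and $z_1=1/2$ excludes $\tau>\lambda$ for RC.
\item Let $m=CC$, $0<\lambda<1$ and $\tau<1$. Take $r=2$, $z_1=1$, $z_2=n$ and $p_2=n^{\lambda/2-1}$. Then $\Lambda\le2n^{\lambda(\tau-1)/2}<1$ for large $n$.
\item Let $m=RC$, $0<\lambda<1$ and $\tau>0$. Take $r=2$, $z_1=1$ and $p_1=p_2=1/2$. Then $\Lambda\to2^{-\tau}<1$ as $z_2\to0$.
\end{itemize}
This completes the proof of Theorem \ref{th:power}. $\Box$

\section{The RC(1) model with ordered scores}
Theorem \ref{th:power} places no restriction on the rank of the interactions. We now ask whether more is true in the local RC(1) model. Let $\cR_\lambda$ be the class of tables with
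$$
F_\lambda(\varrho_{ij})=\alpha_i+\beta_j+\mu_i\nu_j,
$$
where the scores $\mu_i$ and $\nu_j$ are non decreasing. Equivalently, the matrix $(\gamma_{ij}(F_\lambda;LL))$ is non negative and has rank at most one.

\begin{theorem}\label{th:rank}
If $0\le\lambda\le1$, every table in $\cR_\lambda$ is TP2, and so its LORs of all 16 types are non negative. If $\lambda\notin[0,1]$, then $\cR_\lambda\subseteq\cP_0(m)$ holds only for the pairs $m$ given by Corollary \ref{co:LOR} with $l=LL$; for the other pairs there are $3\times3$ counterexamples.
\end{theorem}

The cases $\lambda=0$ and $\lambda=1$ are classical. The convexity step below has a counterpart for the potentials of $L^p$-regularized optimal transport \citep[see][]{GGK26}.

\medskip\noindent
{\sc Proof}. \emph{The range $0\le\lambda\le1$.} There is nothing to prove for $\lambda=0$. For $0<\lambda\le1$, absorb $\lambda$ into the parameters and write
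$$
f_{ij}=\varrho_{ij}^\lambda=\mu_i\nu_j-u_i-w_j .
$$
Two rows with equal scores have equal ratios, because both have mean 1. The LORs between them vanish, and they may be merged without changing any ratio. The same applies to columns. So we may assume that the scores are strictly increasing.

Let $u(x)$ and $w(y)$ be the piecewise linear functions with $u(\mu_i)=u_i$ and $w(\nu_j)=w_j$. Put $f(x,y)=xy-u(x)-w(y)$ on the rectangle $D$ spanned by the scores. This function is bilinear on each cell of the grid and positive at the grid points, so it is positive on $D$.

We claim that $u$ is convex. Write $\mu_i=\theta\mu_{i-1}+(1-\theta)\mu_{i+1}$ and suppose that $u_i>\theta u_{i-1}+(1-\theta)u_{i+1}$. Then $f_{ij}<\theta f_{i-1,j}+(1-\theta)f_{i+1,j}$ for every $j$. Since $x^{1/\lambda}$ is increasing and convex, the same strict inequality holds for the ratios. This is impossible, because the three rows have mean 1. Similarly, $w$ is convex.

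Fix $i,j$. Let $y_0$ be the slope of $u$ on $[\mu_i,\mu_{i+1}]$ and $x_0$ the slope of $w$ on $[\nu_j,\nu_{j+1}]$. Rows $i$ and $i+1$ of the ratios have the same mean, so the differences
$$
f_{i+1,k}-f_{ik}=(\mu_{i+1}-\mu_i)(\nu_k-y_0)
$$
cannot be all positive or all negative. Hence $y_0$ lies between the extreme column scores. The same argument applies to $x_0$, so $(x_0,y_0)\in D$.

In the definition of $f$, replace $u$ and $w$ by the affine extensions of these two pieces. The resulting function has the form $(x-x_0)(y-y_0)+\kappa$. It agrees with $f$ on the cell, and by convexity it is at least $f$ on all of $D$. Therefore $\kappa\ge f(x_0,y_0)>0$, and
$$
f_{ij}f_{i+1,j+1}-f_{i,j+1}f_{i+1,j}=\kappa\,(\mu_{i+1}-\mu_i)(\nu_{j+1}-\nu_j)>0 .
$$
As $\lambda>0$, the local LOR is positive.

\emph{A construction for the counterexamples.} Let $M$ be a positive $3\times3$ matrix with $M_{i1}+M_{i3}=M_{1j}+M_{3j}=1$ for all $i,j$, and let $z=M_{22}$. Let $g$ be its $2\times2$ matrix of local $F_\lambda$-interactions. The sums $g_{i+}$, $g_{+j}$ and $g_{++}$ do not involve $z$; assume that they are positive. Then
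$$
\det g=g_{22}g_{++}-g_{2+}g_{+2}
$$
is strictly increasing in $z$. It vanishes exactly when $g_{ij}=g_{i+}g_{+j}/g_{++}$ for one, and then for every, pair $i,j$.

Suppose that $\det g=0$. We claim that $2M$ is a limit of ratio matrices of tables in $\cR_\lambda$. Give the rows and the columns the weights $(\frac{1-\varepsilon}2,\varepsilon,\frac{1-\varepsilon}2)$. Replace the centre of $2M$ by $2z'$, and adjust the last row and column to restore unit means. The resulting matrix is continuous in $(\varepsilon,z')$, and no adjustment is needed at $\varepsilon=0$. There the determinant of its interactions changes sign at $z'=z$. So, for small $\varepsilon>0$, the determinant vanishes at some $z'$ close to $z$, while the four interactions remain positive. This proves the claim. It is therefore enough to find such a matrix $M$ with an odds ratio below 1 in the appropriate corner.

\emph{The range $\lambda>1$.} Take
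$$
M=\begin{pmatrix}1-\delta&e&\delta\\ e&z&1-e\\ \delta&1-e&1-\delta\end{pmatrix},
\qquad s=1-(1-e)^\lambda,\quad t=e^\lambda,
$$
with $e>0$ small. At $\delta=0$ we have $\lambda g_{++}=2$, $\lambda g_{2+}=\lambda g_{+2}=s+t$ and $\lambda g_{22}=z^\lambda-1+2s$. So $\det g=0$ means
$$
z^\lambda=1-2s+(s+t)^2/2 .
$$
As $e\to0$, both $s$ and $t/s$ tend to 0. Hence, for small $e$, all the row and column sums of $g$ are positive and $0<z^\lambda<(1-s)^2$. Thus $M_{22}M_{33}<M_{23}M_{32}$. These strict inequalities persist for small $\delta>0$, with $z$ again determined by $\det g=0$. The LOR in this corner is simultaneously of types LL, LC, CL and CC. Reversal gives counterexamples for LR, RL and RR.

\emph{The range $\lambda<0$.} Take
$$
M=\begin{pmatrix}1-\delta&1-e&\delta\\ e&z&1-e\\ \delta&e&1-\delta\end{pmatrix},
\qquad e^\lambda=\delta^\lambda/2,
$$
and let $\delta\to0$. In units of $\delta^\lambda/|\lambda|$ we have $g_{++}\to2$, $g_{2+}\to1/2$, $g_{+1}\to1/2$ and $g_{21}=(z/\delta)^\lambda$. So, for small $\delta$, the row and column sums of $g$ are positive, and $\det g=0$ has a positive solution $z$, with $(z/\delta)^\lambda\to1/8$. The odds ratio $e^2/(z\delta)$ in the lower left corner then tends to $2^{1/\lambda}<1$. Its logarithm is a LOR of types LL, LR, CL and CR. Transposition gives counterexamples for RL, LC and RC. $\Box$

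\begin{remark}
For $0<\lambda\le1$, rank one cannot be replaced by rank two: the $3\times3$ tables of Section 4.4 lie in $\cP_\lambda(LL)$ and can be chosen with a negative LOR of type CC. Theorem \ref{th:rank} concerns a rank constraint on local interactions only; we do not treat rank constraints on the other types.
\end{remark}

\section*{Appendix}
The following tables have uniform margins and illustrate the two sides of Corollary \ref{co:LOR}:
$$
\frac1{30}\begin{pmatrix}6&3&1\\3&3&4\\1&4&5\end{pmatrix},
\qquad\qquad
\frac1{39}\begin{pmatrix}8&3&2\\4&6&3\\1&4&8\end{pmatrix}.
$$
The first lies in $\cP_1(LL)$ and the second in $\cP_{-1}(LL)$. By Lemma \ref{le:basic}, each has non negative interactions of all 16 types on its own scale. Yet the first has a CC odds ratio of $15/16$ in its lower right corner, and the second has an RC odds ratio of $3/4$ in its upper right corner.

\begin{thebibliography}{99}
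\bibitem[Bartolucci and Forcina(2002)]{Bart02}
Bartolucci, F., Forcina, A. (2002). Extended RC association models allowing for order restrictions and marginal modeling. \emph{J. Amer. Statist. Assoc.} 97, 1192--1199.

\bibitem[Cressie and Read(1984)]{CR84}
Cressie, N., Read, T.R.C. (1984). Multinomial goodness-of-fit tests. \emph{J. Roy. Statist. Soc. B} 46, 440--464.

\bibitem[Douglas et al.(1990)]{Douglas90}
Douglas, R., Fienberg, S.E., Lee, M.-L.T., Sampson, A.R., Whitaker, L.R. (1990). Positive dependence concepts for ordinal contingency tables. In \emph{Topics in Statistical Dependence}, IMS Lecture Notes 16, 189--202.

\bibitem[Espendiller(2017)]{Espe17}
Espendiller, M. (2017). \emph{Association in Contingency Tables}. Ph.D. thesis, RWTH Aachen University. Cited as described by Forcina and Kateri (2019).

\bibitem[Forcina and Kateri(2019)]{FK}
Forcina, A., Kateri, M. (2019). An extended class of RC association models: estimation and main properties. arXiv:1910.13848.

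\bibitem[Gilula et al.(1988)]{Gilula88}
Gilula, Z., Krieger, A.M., Ritov, Y. (1988). Ordinal association in contingency tables: some interpretive aspects. \emph{J. Amer. Statist. Assoc.} 83, 540--545.

\bibitem[Gonz\'alez-Sanz et al.(2026)]{GGK26}
Gonz\'alez-Sanz, A., Gvalani, R.S., Koch, L. (2026). Sharp local sparsity of regularized optimal transport. arXiv:2604.00843.

\bibitem[Goodman(1979)]{Goodman79}
Goodman, L.A. (1979). Simple models for the analysis of association in cross-classifications having ordered categories. \emph{J. Amer. Statist. Assoc.} 74, 537--552.

\bibitem[Goodman(1981)]{Goodman81}
Goodman, L.A. (1981). Association models and canonical correlation in the analysis of cross-classifications having ordered categories. \emph{J. Amer. Statist. Assoc.} 76, 320--334.

\bibitem[Kateri and Papaioannou(1994)]{Kateri94}
Kateri, M., Papaioannou, T. (1994). \emph{$f$-divergence Association Models}. University of Ioannina.

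\bibitem[Rom and Sarkar(1992)]{Rom92}
Rom, D., Sarkar, S.K. (1992). A generalized model for the analysis of association in ordinal contingency tables. \emph{J. Statist. Plann. Inference} 33, 205--212.
\end{thebibliography}
\end{document}
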